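\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\by}{\pmb{y}}
\newcommand{\bz}{\pmb{z}}
\newcommand{\bu}{\pmb{u}}
\newcommand{\bw}{\pmb{w}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\allowdisplaybreaks

\begin{document}

\title{Near-Optimal Representative Scenarios for Every Discrete Uncertainty Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A min-max combinatorial problem with $n$ items and $N$ scenarios can be approximated by solving the nominal problem for one representative scenario. Existing constructions optimize a sufficient condition for a guarantee, and can miss the best scenario by a factor of almost $N$.

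We construct in polynomial time a scenario whose a-priori guarantee is, for every uncertainty set, within a factor $O(\log N/\log\log N)$ of the true worst-case ratio of the best scenario. This order is optimal under a standard complexity assumption. For constant $N$, the factor drops to $1+\varepsilon$. Up to $1+\varepsilon$, the guarantee is also at most that of Goerigk's linear program, at most the solution size, and at most $\sqrt n$. With $O(\log\log n)$ nominal solves, we come within a logarithmic factor of every method that uses polynomially many nominal solves, again for every uncertainty set. Finally, we give a polynomially solvable nominal problem for which the ratios $(1-\varepsilon)N$ and $(1-\varepsilon)\sqrt n$ are NP-hard to achieve.
\end{abstract}

\textbf{Keywords:} robust optimization; scenario construction; approximation algorithms; hardness of approximation

\section{Introduction}

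Let $\X\subseteq\{0,1\}^n$ be the nonempty feasible set of a combinatorial problem. For costs $\bc\ge\pmb 0$, the nominal problem is to minimize $\bc\bx$ over $\X$, and $\bx(\bc)$ denotes any minimizer. Given an uncertainty set $\cU=\{\bc^1,\ldots,\bc^N\}$ of nonnegative integer vectors, not all zero, we study
\[ OPT=\min_{\bx\in\X} f(\bx),\qquad\text{where } f(\bx)=\max_{i\in[N]}\bc^i\bx. \tag{\textsc{MinMax}}\]
Our subject is methods that work for every $\X$. All that is known in advance are integers $1\le k\le p\le n$ with
\[ \X\subseteq\D=\Big\{\bx\in\{0,1\}^n : k\le\sum_{j\in[n]}x_j\le p\Big\}. \]
The choice $k=1$, $p=n$ excludes only the trivial case $\pmb 0\in\X$.

Solving the nominal problem for the midpoint $\hat\bc=\frac1N\sum_i\bc^i$, or for the element-wise worst case $\overline\bc$ with $\overline c_j=\max_i c^i_j$, gives ratio $N$ \cite{ABV}. Goerigk \cite{G18} (see also \cite{GH19}) sharpened both bounds.

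\begin{theorem}[\cite{G18}]\label{th-lp}
Let $t^*$ be the largest $t$ for which some $\bc^*\in\conv(\cU)$ satisfies $t\sum_{j\in S}c^i_j\le\sum_{j\in S}c^*_j$ for all $i\in[N]$ and all $S\subseteq[n]$ of size $k$. Then $f(\bx(\bc^*))\le OPT/t^*$, and $1/t^*\le N$.
\end{theorem}

\begin{theorem}[\cite{G18}]\label{th-wc}
It holds that $f(\bx(\overline\bc))\le p\cdot OPT$.
\end{theorem}

A third guarantee is implicit in learning theory. Following Goemans et al.\ \cite{GHIM}, Balcan et al.\ \cite[Claim~1]{BCIW} show that some $\bw\ge\pmb 0$ satisfies $\bw\bx\le f(\bx)^2\le n\,\bw\bx$ for all binary $\bx$. Hence $\bx(\bw)$ has ratio $\sqrt n$. Approximations of this kind are applied to robust submodular minimization in \cite{Iyer}.

The approach of Theorem~\ref{th-lp} has since been extended to reduced sets of several scenarios \cite{GK23}, to constructions that exploit the feasible set \cite{FGK24}, and to budgeted sets \cite{FGZ26}. The guarantees in \cite{G18,GK23,FGZ26} come from bounding $f$ above and below by multiples of a surrogate objective. This condition is sufficient, but it does not tell us how far the surrogate is from the best one. Better worst-case ratios are known under further assumptions. Examples are $\varepsilon N$, if the problem with constantly many scenarios can be approximated well \cite{CG18}, and $O(\log N/\log\log N)$ for the selection problem \cite{Doerr}.

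This paper makes three contributions. Let $\rho^*$ be the smallest ratio that any single scenario achieves for the given $\cU$, in the worst case over $\X\subseteq\D$. First, we compute in polynomial time a scenario with an a-priori guarantee of at most
\[ (1+\varepsilon)\min\Big\{\frac1{t^*},\ p,\ \sqrt n,\ O\Big(\frac{\log N}{\log\log N}\Big)\rho^*\Big\}, \]
and of at most $(1+\varepsilon)\rho^*$ if $N$ is constant (Theorem~\ref{th-main}). The first three terms are the known bounds above. The comparison with $\rho^*$ is, to our knowledge, new, and the gain over Theorem~\ref{th-lp} can be linear in $N$. Second, for $k=1$ and $p=n$ we show that $O(\log\log n)$ nominal solves compete with any method that makes $Q$ nominal solves, up to a factor $O(\log(2NQ))$ on each $\cU$ (Theorem~\ref{th-oracle}). Third, we prove that the factor in front of $\rho^*$ has the optimal order (Theorem~\ref{th-hard1}), and that no general polynomial-time method improves the worst-case ratio $\min\{N,p,\sqrt n\}$ by a constant factor unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th-hard2}).

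\section{Scenario construction based on the ranking of solutions}\label{sec-main}

A scenario does not need to estimate the values of $f$. It only needs to avoid ranking a bad solution ahead of a good one.

\begin{definition}
For $\bc\ge\pmb 0$, let $\rho(\bc)$ be the smallest $r\ge1$ such that
\[ f(\bx)\le r f(\by)\qquad\text{for all }\bx,\by\in\D\text{ with }\bc\bx\le\bc\by, \]
or $\infty$ if there is none. Let $\rho^*=\min_{\bc\ge\pmb 0}\rho(\bc)$.
\end{definition}

The minimum exists because $\rho$ takes finitely many values. The solution $\bx(\bc)$ is always a $\rho(\bc)$-approximation, and the sets $\X=\{\bx,\by\}$ show that no smaller ratio is valid for all $\X\subseteq\D$ and all minimizers. Thus $\rho^*$ is a lower bound on every a-priori guarantee based on $\cU$, $k$ and $p$, whichever scenario and proof technique are used.

To obtain a tractable condition, we allow $\by$ to lie in $\conv(\D)=\{\by\in[0,1]^n: k\le\sum_jy_j\le p\}$, and charge it for the most expensive item that it uses:
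\[ g(\by)=\max\Big\{f(\by),\ \max_{j:\,y_j>0}\overline c_j\Big\}. \]
Note that $g=f$ on $\D$.

\begin{definition}
A scenario $\bc\ge\pmb 0$ is \emph{$r$-safe} if $f(\bx)\le r\,g(\by)$ for all $\bx\in\D$ and $\by\in\conv(\D)$ with $\bc\bx\le\bc\by$.
\end{definition}

Taking $\bx=\by$ with $f(\bx)>0$ shows that this forces $r\ge1$. The relaxation loses at most the factor
\[ L(N)=2+\frac{1+2\ln N}{\ln(2+\ln N)}=O\Big(\frac{\log N}{\log\log N}\Big). \]
The proof uses pipage rounding \cite{AS04}; dependent rounding gives the same order for min-max selection \cite{Doerr}. We order the steps so that the cost under $\bc$ can be restored at the end.

\begin{lemma}\label{lem-round}
For all $\bc\ge\pmb 0$ and $\by\in\conv(\D)$, there is $\bz\in\D$ with $\bc\bz\ge\bc\by$ and $f(\bz)\le L(N)g(\by)$.
\end{lemma}
\begin{proof}
Discard the items with $y_j=0$ and number the others so that $c_1\ge c_2\ge\cdots$. Let $\tau=g(\by)$ and $s=\lceil\sum_jy_j\rceil\in[k,p]$. If $\tau=0$, take the first $s$ items. Otherwise put $a=2+\ln N$ and
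\[ \Phi(\bz)=\sum_{i\in[N]}\prod_j\Big(1+\big(a^{c^i_j/\tau}-1\big)z_j\Big). \]
We have $c^i_j\le\tau$, $\bc^i\by\le\tau$, and $a^\xi-1\le(a-1)\xi$ for $\xi\in[0,1]$. Therefore $\Phi(\by)\le Ne^{a-1}$.

Start from $\by$. While there are two fractional entries, let $j,l$ be the first two and consider the line through the current point in direction $\pmb e_j-\pmb e_l$. On this line $\Phi$ is concave. We can thus move to an endpoint of its intersection with the unit cube without increasing $\Phi$, which makes another entry integral. At the end, at most one entry is fractional. Let $\bz'$ and $\bz''$ be the results of rounding it down and up. As $\Phi$ is monotone, $a^{f(\bz')/\tau}\le\Phi(\bz')\le Ne^{a-1}$, that is, $f(\bz')\le(L(N)-2)\tau$. The vector $\bz''$ has $s$ ones.

Consider a prefix $[\ell]$. While it has two fractional entries, all steps take place inside it and preserve its sum. When it first has at most one, it contains $\lfloor\sum_{j\le\ell}y_j\rfloor$ ones, and these are never changed. Hence $\sum_{j\le\ell}z''_j>\sum_{j\le\ell}y_j-1$.

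If the first zero of $\bz''$ precedes its last one, exchange these two entries. Call the result $\bz$ in either case. A prefix that ends before the first zero of $\bz''$ consists of ones. A prefix that contains the last one of $\bz''$ has sum $s$. Every other prefix has gained one. So $\sum_{j\le\ell}z_j\ge\sum_{j\le\ell}y_j$ for all $\ell$, and summation by parts gives $\bc\bz\ge\bc\by$. Finally, $\bz$ has at most two items that are not in $\bz'$, so $f(\bz)\le f(\bz')+2\tau$.
\end{proof}

The relaxed condition also retains the known guarantees. For the value $\sqrt n$, we give a direct proof of the fractional form of \cite[Claim~1]{BCIW} that we need.

\begin{lemma}\label{lem-safe}
There is an $r$-safe scenario for each $r\in\{1/t^*,\ p,\ \sqrt n,\ L(N)\rho^*\}$.
\end{lemma}
\begin{proof}
In each case, let $\bx\in\D$ cost no more than $\by\in\conv(\D)$ in the scenario under consideration.

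For $\bc^*$, summing the inequalities of Theorem~\ref{th-lp} over all $k$-subsets of the support of $\bx$ gives $t^*f(\bx)\le\bc^*\bx$, as in \cite{G18}. Moreover $\bc^*\by\le f(\by)\le g(\by)$.

For $\overline\bc$, we have $f(\bx)\le\overline\bc\bx\le\overline\bc\by\le p\,g(\by)$.

For the third value, let $J=\{j:\overline c_j>0\}$, and let $\bu$ maximize $\sum_{j\in J}\ln u_j$ over the compact convex set $\{\bu\in\mathbb R^J_{\ge0}:f(\bu)\le1\}$. First-order optimality and homogeneity give $\sum_{j\in J}y_j/u_j\le n f(\by)$. Set $w_j=\overline c_j/u_j$ on $J$ and $w_j=0$ elsewhere. By the Cauchy--Schwarz inequality,
\[ (\bc^i\bx)^2\le\Big(\sum_{j\in J}c^i_ju_jx_j\Big)\Big(\sum_{j\in J}\frac{c^i_jx_j}{u_j}\Big)\le\bw\bx\le\bw\by\le g(\by)\sum_{j\in J}\frac{y_j}{u_j}\le n\,g(\by)^2 . \]

Finally, let $\rho(\bc)=\rho^*$ and take $\bz$ from Lemma~\ref{lem-round}. Then $\bc\bx\le\bc\bz$, so $f(\bx)\le\rho^*f(\bz)\le L(N)\rho^*g(\by)$.
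\end{proof}

We now turn the search for a safe scenario into a linear program. Fix $\varepsilon\in(0,1]$ and $\delta=1/\lceil15/\varepsilon\rceil$, so that $(1+\delta)^4\le1+\varepsilon$. The good points at level $\tau\ge0$ form the polytope
\[ P(\tau)=\{\by\in\conv(\D):g(\by)\le\tau\}. \]
It is cut out of $\conv(\D)$ by the constraints $\bc^i\by\le\tau$ for $i\in[N]$, and $y_j=0$ whenever $\overline c_j>\tau$. For the bad solutions we use the cost rounding familiar from the knapsack problem.

\begin{lemma}\label{lem-dp}
For every rational $\theta\ge0$ there is a set $H(\theta)$ with
\[ \{\bx\in\D:f(\bx)>(1+\delta)\theta\}\subseteq H(\theta)\subseteq\{\bx\in\D:f(\bx)>\theta\} \]
over which linear functions can be optimized in time polynomial in the input size and $1/\delta$. If $N$ is constant, linear optimization over $\D\setminus H(\theta)$ is polynomial as well.
\end{lemma}
\begin{proof}
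For $\theta>0$, let $d^i_j=\lfloor nc^i_j/(\delta\theta)\rfloor$ and $\Delta=n/\delta$. For $\theta=0$, let $d^i_j=c^i_j$ and $\Delta=0$. Set $H(\theta)=\{\bx\in\D:\max_i\pmb d^i\bx>\Delta\}$. The inclusions are trivial for $\theta=0$. For $\theta>0$, they hold because rounding lowers each sum by at most $n$.

To optimize over $H(\theta)$, run one dynamic program over the items for each $i$. Its state is the number of chosen items together with $\min\{\pmb d^i\bx,\Delta+1\}$. For $\D\setminus H(\theta)$, keep all $N$ of these counters in one state.
\end{proof}

Let the set $T$ of levels consist of $0$ and of $1,1+\delta,(1+\delta)^2,\ldots$, up to the first power that is at least $f(\pmb 1)$. For fixed $r\ge1$, consider the following system in the variables $\bc$ and $(b_\tau)_{\tau\in T}$:
\begin{align}
\bc\by&\le b_\tau &&\forall\tau\in T,\ \by\in P(\tau)\label{lp1}\\
\bc\bx&\ge b_\tau+1&&\forall\tau\in T,\ \bx\in H(r\tau)\label{lp2}\\
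\bc&\ge\pmb 0\label{lp3}
\end{align}
The thresholds $b_\tau$ are free variables. They may grow linearly in $\tau$, as in Theorem~\ref{th-lp}, or quadratically, as in the $\sqrt n$ bound, or in any other way that suits $\cU$.

\begin{lemma}\label{lem-lp}
Every solution of (\ref{lp1}--\ref{lp3}) satisfies $\rho(\bc)\le(1+\delta)^2r$. If an $r$-safe scenario exists, the system is feasible.
\end{lemma}
\begin{proof}
Let $\bx,\by\in\D$ with $\bc\bx\le\bc\by$. Since $f(\by)$ is an integer, some $\tau\in T$ satisfies $f(\by)\le\tau\le(1+\delta)f(\by)$. Then $\bc\bx\le b_\tau$ by \eqref{lp1}, so $\bx\notin H(r\tau)$ by \eqref{lp2}. Hence $f(\bx)\le(1+\delta)r\tau\le(1+\delta)^2rf(\by)$.

Now let $\bc$ be $r$-safe. For $\bx\in H(r\tau)$ and $\by\in P(\tau)$ we have $f(\bx)>r\tau\ge r\,g(\by)$, and so $\bc\bx>\bc\by$. Both sets are compact and $T$ is finite. After scaling $\bc$, all these differences are therefore at least one, and suitable values $b_\tau$ exist. This includes the levels at which one of the sets is empty.
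\end{proof}

\begin{theorem}\label{th-main}
Given $\cU$, $k$, $p$ and $\varepsilon$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a scenario $\bc'$ and a number $r'$ such that $\bx(\bc')$ is an $r'$-approximation for \textsc{MinMax} for every $\X\subseteq\D$, and
\begin{equation}\label{bound}
r'\le(1+\varepsilon)\min\{1/t^*,\ p,\ \sqrt n,\ L(N)\rho^*\}.
\end{equation}
If $N$ is constant, one can achieve $r'\le(1+\varepsilon)\rho^*$.
\end{theorem}
\begin{proof}
There are polynomially many levels, each of polynomial encoding length. We can separate \eqref{lp1} by finding an optimal vertex of $P(\tau)$, and \eqref{lp2} by Lemma~\ref{lem-dp}. The resulting inequalities have polynomial encoding length. The ellipsoid method \cite{GLS} therefore finds a solution of (\ref{lp1}--\ref{lp3}), or detects infeasibility, in polynomial time.

Try $r=1,1+\delta,(1+\delta)^2,\ldots$ until the system is feasible. Return its solution $\bc'$ and $r'=(1+\delta)^2r$. By Lemma~\ref{lem-lp}, $\rho(\bc')\le r'$. If an $R$-safe scenario exists, we stop with $r\le(1+\delta)R$, and so $r'\le(1+\varepsilon)R$. Lemma~\ref{lem-safe} now gives \eqref{bound} and bounds the number of trials.

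For constant $N$, replace $P(\tau)$ in \eqref{lp1} by $\D\setminus H(\tau)$. Separation is possible by Lemma~\ref{lem-dp}. This set contains all $\by\in\D$ with $f(\by)\le\tau$, so the first claim of Lemma~\ref{lem-lp} still holds. Let $r\ge(1+\delta)\rho^*$. For $\bx\in H(r\tau)$ and $\by\in\D\setminus H(\tau)$ we have $f(\bx)>r\tau\ge\rho^*f(\by)$. Thus $\bc\bx>\bc\by$ if $\rho(\bc)=\rho^*$, and scaling shows that the system is feasible. We stop with $r\le(1+\delta)^2\rho^*$, which gives $r'\le(1+\delta)^4\rho^*$.
\end{proof}

The value $k$ is part of the input here. When $\bc^*$ is available, we can return it instead whenever $1/t^*<r'$, so that not even the factor $1+\varepsilon$ is lost against Theorem~\ref{th-lp}. The gain can be large, and it concerns the solutions themselves as well as their certificates.

\begin{example}
Let $m\ge2$, $N=n=p=m^2+3$ and $k=1$. Take $\bc^j=a_j\pmb e_j$ with $\pmb a=(m^2,m,1,\ldots,1)$. The constraints of Theorem~\ref{th-lp} say that each scenario has weight at least $t$ in $\bc^*$. Hence $1/t^*=N$ and $\bc^*=\hat\bc=\overline\bc/N$. The scenario $\bw$ from Lemma~\ref{lem-safe} has $w_j=a_j^2$. Table~\ref{tab} lists these scenarios up to scaling.

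\begin{table}[htb]
\centering
\begin{tabular}{c|ccc|c}
item & $1$ & $2$ & $3,\ldots,n$ & $\rho$\\\hline
$\hat\bc,\ \overline\bc,\ \bc^*$ & $m^2$ & $m$ & $1$ & $\ge N-3$\\
$\bw$ & $m^4$ & $m^2$ & $1$ & $\ge\sqrt{N-3}$\\
a $1$-safe scenario & $n^2$ & $n$ & $1$ & $1$
\end{tabular}
\caption{Scenarios and their true worst-case ratios.}\label{tab}
\end{table}

The solution $\{3,\ldots,n\}$ has robust value $1$. The first row strictly prefers $\{1\}$ to it, which has value $m^2$. The second row strictly prefers $\{2\}$, which has value $m$. In the last row, each of the items $1$ and $2$ costs more than all later items together, so this scenario is $1$-safe. Our method therefore returns $r'\le1+\varepsilon$.
\end{example}

\section{On the use of several nominal solves}

In this section, let $k=1$ and $p=n$. Solving the nominal problem more than once can be much better than using the best single scenario.

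\begin{example}
Split the items into sets $A$ and $B$ of size $m^2$. The scenarios are the indicator vector $\pmb 1_A$ and the vectors $m\pmb e_j$ for $j\in B$. Consider any $\bc$. If an item of $B$ costs no more than an item of $A$, these two singletons show $\rho(\bc)\ge m$. Otherwise, the solution $A$ of value $m^2$ is cheaper than the solution $B$ of value $m$. Hence $\rho^*\ge m=\sqrt{n/2}$. But $\bx(\pmb 1_A+n\pmb 1_B)$ is optimal if some optimal solution avoids $B$, and $\bx(\pmb 1_A)$ is optimal otherwise.
\end{example}

This suggests a stronger benchmark.

\begin{definition}
A \emph{$(Q,\alpha)$-method for $\cU$} is a possibly randomized algorithm that accesses $\X$ only through at most $Q$ adaptive nominal solves and always returns an element of $\X$. For every nonempty $\X\subseteq\D$ and every tie-breaking rule of the solver, its output must be an $\alpha$-approximation with probability at least $1/2$.
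\end{definition}

Such a method may be tailored to $\cU$ and may use unlimited time. For example, the approach of \cite{FGZ26} is of this type with $Q=O(n)$ when the budgeted problem is solved as in \cite{BS03}. Lower bounds for particular objectives in this oracle model appear in \cite{LOW,Buchheim}. We need one for every $\cU$, and obtain it from the linear program. Write $S(r,\tau)$ for the system (\ref{lp1}--\ref{lp3}) restricted to the single level $\tau$, and put
\[ K=2+2\ln(8(Q+1)),\qquad M=2K+\ln(8N). \]

\begin{lemma}\label{lem-oracle}
If there is a $(Q,\alpha)$-method for $\cU$, then $S(r,\tau)$ is feasible for all $r\ge\alpha M$ and $\tau\in T$.
\end{lemma}
\begin{proof}
Suppose that $S(r,\tau)$ is infeasible, and let $H=H(r\tau)$. Then $H$ and $P(\tau)$ are nonempty. Moreover, $P(\tau)$ meets $\conv(H)+\mathbb R^n_{\ge0}$, since a strictly separating hyperplane would have a nonnegative normal and would give a solution after scaling. Let $\by$ be a common point, so that
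\begin{equation}\label{dom}
\bc\by\ge\min_{\bx\in H}\bc\bx\qquad\forall\bc\ge\pmb 0.
\end{equation}
Draw $\bz\in\{0,1\}^n$ with independent entries and $\Pr[z_j=1]=\min\{1,Ky_j\}$.

First, $\bz$ is likely to be a good solution. If $\tau=0$, then $f(\bz)=0$. Otherwise $c^i_j\le\tau$ on the support of $\by$, so $\mathbb E\,e^{\bc^i\bz/\tau}\le e^{(e-1)K\bc^i\by/\tau}\le e^{2K}$. In both cases, Markov's inequality and a union bound give
\begin{equation}\label{good}
\Pr[f(\bz)>M\tau]\le Ne^{2K-M}=1/8.
\end{equation}

Second, $\bz$ is hard to find. We claim that for each fixed $\bc\ge\pmb 0$,
\begin{equation}\label{hidden}
\Pr\Big[\bc\bz<\min_{\bx\in H}\bc\bx\Big]\le e^{1-K/2}=\frac1{8(Q+1)}.
\end{equation}
Let $J=\{j:Ky_j\ge1\}$ and $d=\min_{\bx\in H}\bc\bx-\sum_{j\in J}c_j$. As $z_j=1$ on $J$, the event is impossible if $d\le0$. Otherwise set $w_j=\min\{c_j/d,1\}$ for $j\notin J$, and $w_j=0$ on $J$. Each $\bx\in H$ has $\sum_{j\notin J}c_jx_j\ge d$, and hence $\bw\bx\ge1$. By \eqref{dom}, $\mathbb E\,\bw\bz=K\bw\by\ge K$. The event in \eqref{hidden} implies $\bw\bz<1$. Using $1-e^{-\xi}\ge\xi/2$ on $[0,1]$, we obtain $\Pr[\bw\bz<1]\le e\,\mathbb E\,e^{-\bw\bz}\le e^{1-K/2}$, as claimed. With $\bc=\pmb 1$, this also bounds the probability of $\bz=\pmb 0$.

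Fix a solver for $\X=H$. For $\X=H\cup\{\bz\}$, use the solver that gives the same answer unless $\bz$ is strictly cheaper. Once the random choices of the method are fixed, its queries on $H$ do not depend on $\bz$. By \eqref{good} and \eqref{hidden}, with probability at least $3/4$ we have $\bz\neq\pmb 0$ and $f(\bz)\le M\tau$, and the two runs coincide. By averaging, there is a fixed $\bz\in\D$ with $f(\bz)\le M\tau$ such that, on $H\cup\{\bz\}$, the method returns an element of $H$ with probability at least $3/4$. Some $\bx\in H$ must then be an $\alpha$-approximation for this instance. Thus $r\tau<f(\bx)\le\alpha M\tau$, which is impossible for $r\ge\alpha M$.
\end{proof}

\begin{theorem}\label{th-oracle}
From $\cU$ one can compute an a-priori bound $r''$ and then find, for any $\X\subseteq\D$, an $r''$-approximation with $O(\log\log n+\log(2/\varepsilon))$ nominal solves. All other work is polynomial in the input size and $1/\varepsilon$. The bound $r''$ is at most the right-hand side of \eqref{bound}, and
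\[ r''\le(1+\varepsilon)M\alpha=O(\log(2NQ))\cdot\alpha \]
for all $Q,\alpha\ge1$ for which a $(Q,\alpha)$-method for $\cU$ exists.
\end{theorem}
\begin{proof}
Let $r$ be the first of $1,1+\delta,(1+\delta)^2,\ldots$ for which $S(r,\tau)$ has a solution $\bc_\tau$ for every $\tau\in T$, and put $r''=(1+\delta)^2r$. The two upper bounds on $r''$ follow from Lemmas~\ref{lem-safe} and~\ref{lem-lp}, and from Lemma~\ref{lem-oracle}.

Given $\X$, compute $U=f(\bx(\overline\bc))$. By Theorem~\ref{th-wc}, $U/n\le OPT\le U$. If $U=0$, we are done. Otherwise $OPT\ge1$. Consider the $O(1+\delta^{-1}\log n)$ levels from the first one that is at least $U/n$ to the first one that is at least $U$. Call $\tau$ successful if $f(\bx(\bc_\tau))\le(1+\delta)r\tau$. Every level $\tau\ge OPT$ is successful, because $P(\tau)$ contains an optimal solution, and so $\bx(\bc_\tau)\notin H(r\tau)$.

Bisection finds a successful level $\tau$ that is the first of the range or has an unsuccessful predecessor. This does not require success to be monotone in $\tau$. In both cases $\tau=1$ or $\tau/(1+\delta)<OPT$. Hence $\tau\le(1+\delta)OPT$ and $f(\bx(\bc_\tau))\le r''\cdot OPT$.
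\end{proof}

\section{On the tightness of the guarantees}

We first show that the factor $L(N)$ in Theorem~\ref{th-main} has the right order. Scenarios that penalize tuples of contradictory choices are a known device in min-max optimization (see, e.g., \cite{KZ09}). We combine them with the following standard consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz,Feige}.

\begin{theorem}[Label cover]\label{th-lc}
There are constants $\gamma<1<C$ with the following property. From a 3-CNF formula of size $m$ and an integer $\nu\ge1$, one can construct in time $m^{O(\nu)}$ a biregular bipartite graph with sides $A,B$, label sets $\Sigma,\Sigma'$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. Degrees and label set sizes are at most $C^\nu$. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma_a)=\sigma_b$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a fraction $\gamma^\nu$.
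\end{theorem}

\begin{theorem}\label{th-hard1}
There is $\eta>0$ such that no polynomial-time algorithm computes from $\cU$, $k$ and $p$ a number in $[\rho^*,(1+\eta L(N))\rho^*]$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$. In particular, no such algorithm returns a scenario together with a valid a-priori bound of at most $(1+\eta L(N))\rho^*$.
\end{theorem}
\begin{proof}
Let $\kappa=\lceil\log_2m\rceil$. Apply Theorem~\ref{th-lc} with the smallest $\nu$ such that $\gamma^\nu<1/\kappa^2$, so that $\nu=O(\log\kappa)$. Set $k=p=|A|$. The items are the triples $(a,\sigma,\ell)\in A\times\Sigma\times[p]$, which we view as $p$ copies of each pair $(a,\sigma)$. The scenarios are the indicator vectors of the following sets:
\begin{itemize}
\item for each $a\in A$, all items with first component $a$;
\item for each $b\in B$ and any $\kappa$ pairs $(a,\sigma)$ with $a$ adjacent to $b$ and with pairwise distinct values $\pi_{ab}(\sigma)$, all copies of these pairs.
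\end{itemize}
Then $N\le|A|+|B|C^{2\nu\kappa}=2^{O(\kappa\log\kappa)}$. The instance thus has size $m^{O(\log\log m)}$, and $L(N)=O(\kappa)$.

Suppose that a labeling $\sigma$ satisfies all edges. Let $\bx^a$ consist of the $p$ copies of $(a,\sigma_a)$, and let $\by^\ell$ consist of the items $(a,\sigma_a,\ell)$ for $a\in A$. These solutions lie in $\D$, with $f(\bx^a)=p$ and $f(\by^\ell)=1$. We have $\sum_a\bx^a=\sum_\ell\by^\ell$, with $p$ terms on each side. For every $\bc$ there are therefore $a$ and $\ell$ with $\bc\bx^a\le\bc\by^\ell$. Hence $\rho^*\ge p$.

Suppose that the formula is unsatisfiable and that some $\by\in\D$ has $f(\by)<\kappa$. By the scenarios of the first kind, $\by$ uses at least $|A|/\kappa$ vertices $a$. Give each of them the label $\sigma_a$ of one of its items in $\by$. By the scenarios of the second kind, each $b$ sees fewer than $\kappa$ distinct values $\pi_{ab}(\sigma_a)$. Give $b$ the most frequent one. This satisfies at least a fraction $1/\kappa$ of the edges at used vertices, and thus at least $1/\kappa^2$ of all edges, a contradiction. So $\kappa\le f\le p$ on $\D$, and $\rho^*\le p/\kappa$.

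For small $\eta$ and large $m$ we have $1+\eta L(N)<\kappa$. The computed number is then at least $p$ if and only if the formula is satisfiable.
\end{proof}

Next we ask whether an algorithm that sees a full description of $\X$ can beat $\min\{N,p,\sqrt n\}$ whenever the nominal problem is easy. It cannot. As in Lemma~\ref{lem-oracle}, we hide a good solution among bad ones. Now the good solution encodes a satisfying assignment, and any cost vector that favors it must reveal it. The use of list-decodable codes for this purpose is due to Dobzinski and Vondr\'ak \cite{DV12}, in the context of submodular optimization. Our code concatenates a Parvaresh--Vardy code \cite{PV05,GUV09} with a pairwise independent sampler.

Fix $\beta\in\{1/2,1/4,1/8,\ldots\}$. An instance is a 3-CNF formula $\psi$ in $d$ variables, padded so that $d\ge2$ is a power of two. Let
\[ v=2^{19}d^4/\beta^9,\qquad q=v^2,\qquad h=\beta v/(16d). \]
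Let $\F$ be the field with $v$ elements, and let $E\in\F[X]$ be irreducible of degree $d$. In characteristic two, fields and irreducible polynomials can be constructed \cite{Shoup}, and all roots of a univariate polynomial can be found \cite{Berlekamp}, deterministically in time polynomial in the degree and the logarithm of the field size.

The $n=q^2$ items are the triples $(a,b,z)\in\F\times\F\times\F^2$. The $q$ items with the same $(a,b)$ form a \emph{row}. For $\phi\in\F[X]$ of degree less than $d$, put $\phi_l=\phi^{h^l}\bmod E$ and $\bu^\phi(a)=(\phi_0(a),\ldots,\phi_3(a))$. For $\bu\in\F^4$ and $b\in\F$, put $\lambda(\bu,b)=(u_0+bu_1,\,u_2+bu_3)$. The \emph{codeword} of $\phi$ is
\[ \big\{(a,b,\lambda(\bu^\phi(a),b)):a,b\in\F\big\}. \]
It contains one item from each row. The feasible set $\X_\psi$ consists of all \emph{row solutions}, which are sets of $(1-\beta)q$ items from one row, and of the codewords of all $\phi$ whose coefficient vector lies in $\{0,1\}^d$ and satisfies $\psi$.

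\begin{lemma}\label{lem-nominal}
Given $\psi$ and rational $\bc\ge\pmb 0$, the nominal problem over $\X_\psi$ can be solved exactly in deterministic polynomial time.
\end{lemma}
\begin{proof}
Find a cheapest row solution by sorting, and let $\mu$ be its cost. If $\mu=0$, it is optimal. Otherwise call $\phi$ \emph{cheap} if its codeword costs less than $\mu$. It suffices to compute a polynomial list containing all cheap $\phi$, since each entry can be tested for feasibility and evaluated.

Let $\theta=\mu/(\beta(1-\beta)q)$ and $w_j=\min\{c_j/\theta,1\}$. The average of $\bw$ over each row is at least $\beta$. This is clear if at least $\beta q$ items of the row have $w_j=1$. Otherwise, the $(1-\beta)q$ smallest values of the row are not truncated. They belong to a row solution, so their average is already at least $\mu/(\theta(1-\beta)q)=\beta$. In contrast, the average of $\bw$ over a cheap codeword is less than $\mu/(\theta q)=\beta(1-\beta)$.

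For $a\in\F$, compute by enumeration
\[ W_a(\bu)=\frac1v\sum_{b\in\F}w_{(a,b,\lambda(\bu,b))},\qquad\Lambda_a=\{\bu\in\F^4:W_a(\bu)\le\beta-\beta^2/2\}. \]
For uniformly random $\bu$, the values $\lambda(\bu,b)$, $b\in\F$, are uniform on $\F^2$ and pairwise independent. So $W_a$ has mean at least $\beta$ and variance at most $1/(4v)$. Chebyshev's inequality gives $|\Lambda_a|\le v^3/\beta^4$. If $\phi$ is cheap, then $\bu^\phi(a)\in\Lambda_a$ for more than $\beta v/2$ values of $a$. Indeed, the average of $\bw$ over its codeword would otherwise be at least $\beta(1-\beta/2)^2>\beta(1-\beta)$.

The rest is the list recovery argument of \cite{PV05,GUV09}. By solving a linear system, find a nonzero polynomial $G(X,Y_0,\ldots,Y_3)$, of degree less than $\beta v/4$ in $X$ and less than $h$ in each $Y_l$, that vanishes at all $(a,\bu)$ with $\bu\in\Lambda_a$. It exists because there are $(\beta v/4)h^4=2v^4/\beta^4$ coefficients and at most $v^4/\beta^4$ homogeneous equations. Since $E$ has no root in $\F$, we may divide $G$ by $E(X)$ until it is no longer divisible by it.

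For cheap $\phi$, the univariate polynomial $G(X,\phi_0,\ldots,\phi_3)$ has degree less than $\beta v/4+4hd=\beta v/2$ and more than $\beta v/2$ roots, so it is zero. Reducing modulo $E$, we see that $\phi$ is a root of
\[ G^*(Z)=G(X,Z,Z^h,Z^{h^2},Z^{h^3}) \]
over the field $\F[X]/(E)$. Distinct monomials in $Y_0,\ldots,Y_3$ become distinct powers of $Z$, and $E$ does not divide $G$. Hence $G^*$ is nonzero and has degree less than $h^4$. Its roots form the required list.
\end{proof}

\begin{theorem}\label{th-hard2}
For every $\varepsilon\in(0,1/2)$ there is a polynomially solvable nominal problem for which \textsc{MinMax} with costs in $\{0,1\}$ is NP-hard to approximate within $(1-\varepsilon)N$. This holds on instances with $N=p=\sqrt n$, and it also holds for each constant $N\ge2$.
\end{theorem}
\begin{proof}
Use $\X_\psi$ with $\beta<\varepsilon$ and $p=q$. The nominal problem is polynomially solvable by Lemma~\ref{lem-nominal}. Partition the $q$ rows into $N$ groups of at most $\lceil q/N\rceil$ rows, and let $\bc^i$ be the indicator vector of the items in group $i$. Each row solution has value $(1-\beta)q$, and each codeword has value at most $\lceil q/N\rceil$. Thus $OPT\le\lceil q/N\rceil$ if $\psi$ is satisfiable, and $OPT=(1-\beta)q$ otherwise. For $N=q=\sqrt n$, the quotient of these values is $(1-\beta)N$. For constant $N$, it tends to $(1-\beta)N$ as $d$ grows, and so exceeds $(1-\varepsilon)N$ after padding.
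\end{proof}

This nominal problem is artificial, and the theorem leaves room for better algorithms for specific problems. It does show that results such as the $\varepsilon N$-approximation of \cite{CG18} need an assumption beyond polynomial solvability of the nominal problem.

\section{Conclusion}

Earlier scenario constructions approximate the values of the robust objective. We have asked only that a scenario separate good from bad solutions at each cost level. This still gives a linear program. Up to $1+\varepsilon$, it retains the bounds $1/t^*$, $p$ and $\sqrt n$, and on every uncertainty set it comes within $O(\log N/\log\log N)$ of the best scenario. Solving the levels separately gives a method that competes with all algorithms based on a nominal solver. Under the stated complexity assumptions, neither the order of the factor $\log N/\log\log N$ nor the worst-case ratio can be improved.

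Our results are theoretical and rely on the ellipsoid method. We have not run experiments, and the practical performance of constraint generation for (\ref{lp1}--\ref{lp3}) remains to be tested. We also leave open whether Theorem~\ref{th-oracle} extends to general $k$ and $p$.

\end{document}
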